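# The Price of a Shortcut: Serial Depth Is Canonical up to Width $n^{4/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Instance serial depth measures the sequential difficulty of an input relative to a rule system, and the choice of system matters. On $s$-$t$ connectivity at distance $d$, breadth-first search keeps $n$ facts per round and has depth $d$, while transitive closure keeps $n^2$ facts and has depth $O(\log d)$. We ask how much state the first shortcut costs. Among positive, bounded-arity rule systems that keep $W$ facts per round, with $2n\le W\le n^2$, we prove that the optimal worst-case depth is
$$\min\{d,\ n^3/W^{3/2}\}$$
up to a factor $n^{o(1)}$. Up to width $n^2/(d^{2/3}\,\mathrm{polylog}\,n)$, breadth-first search is optimal within a constant factor. This lower bound allows non-uniform systems, any number of rules, and facts with arbitrary meanings. Above width $n^{2+o(1)}/d^{2/3}$, a hierarchy of short searches that pass their progress to one another gives a matching speed-up. For paths of linear length the transition occurs at **width $n^{4/3}$**, polynomially far from both familiar systems.

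## 1 Introduction

CoT-Depth (Anonymous, 2027) proposes to budget chain-of-thought (CoT) by *instance serial depth* $d_{\mathcal R}(x)$, the least depth of a derivation of the answer to $x$ in a rule system $\mathcal R$. For $s$-$t$ connectivity (STCON) it designates breadth-first search (BFS) as canonical, so that depth is essentially distance.

Transitive closure makes the same instances exponentially shallower. That paper sets it aside because it keeps $\Theta(n^2)$ facts per round, and argues informally that BFS is the right system under a near-linear state budget (its Remark 3.4 and Appendix Q). This compares two systems at opposite ends of a range. *How many facts per round does it take before any rule system is shallower than BFS?*

**Width.** We call the number of facts passed from one round to the next the *width* $W$. Write $W=n^2/q^2$. At this width a system can search from a $1/q^2$ fraction of the vertices at once, or remember a $1/q^2$ fraction of the vertex pairs. Sampling the sources at random solves any fixed instance in about $q^2$ rounds with high probability (Ullman & Yannakakis, 1991). We show that a single system serving every instance needs about $q^3$ rounds.

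**Where the exponent comes from.** In $T$ rounds the average vertex receives $g=T/q^2$ rounds of search. We show that a path can be chosen on which the shortcuts found away from $s$ and $t$ have length about $g$ at most, provided they are erased every $q^2$ rounds. To force this erasure, the path avoids every remembered pair within distance $g$ at each of $g$ checkpoints. That excludes a $g^2/q^2$ fraction of the choices for each path vertex, so it is possible until $g\approx q$, that is, $T\approx q^3$.

**Our contributions.**

- **A shortcut with subquadratic state.** A system of width $W$ and arity two solves every YES instance in depth $n^{3+o(1)}/W^{3/2}$ (Theorem 3.3). Width $n^{3/2}$, for example, gives depth $n^{3/4+o(1)}$.
- **Optimality of BFS below the threshold.** Every sound positive system of bounded arity and width at most $n^2/(d^{2/3}\,\mathrm{polylog}\,n)$ has depth $\Omega(d)$ on some path of length at most $d$ (Theorem 3.4).
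- **The full trade-off.** The bounds match up to $n^{o(1)}$ at every distance and every width from $2n$ to $n^2$ (Corollary 3.5).

## 2 Related Work

**Rounds versus facts.** The closest result is due to Afrati & Ullman (2012), who show that Datalog cannot solve reachability in logarithmically many rounds without a binary predicate. Predicate arity distinguishes $n$ potential facts from $n^2$. Our bounds cover the widths in between and make no assumption about what a fact represents. In CoT theory, Zhu et al. (2025) implement BFS with one continuous thought per round, and Anonymous (2027) represents the current set of facts by one vector per thinking step.

**Monotone lower bounds.** Karchmer & Wigderson (1990) and Goldmann & Håstad (1998) prove polylogarithmic lower bounds on monotone depth for connectivity, without a width restriction. Our lower bound uses the approximation method of Razborov (1985), with the two-clique NO instances familiar from that line of work. The idea that a fresh random path vertex makes an oblivious algorithm wait appears in Eppstein's (2023) bound for relaxation schedules. The new ingredients here are the confinement of shortcuts and their erasure at checkpoints.

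**Shortcuts and streaming.** Our construction uses the sampled bounded-depth searches of Ullman & Yannakakis (1991) as its base case. Its recursive suppression of errors is in the spirit of Gács (1986). Hoppenworth et al. (2026) solve reachability in $n^{1/3+o(1)}$ streaming passes and near-linear space. Their algorithm chooses what to store according to the input and is not a positive rule system. Bernstein et al. (2026) prove polynomial lower bounds for shortcutting a fixed graph, and derive depth bounds for monotone circuits with few wires. In our setting the graph is the input and the number of rules is unrestricted.

## 3 Theoretical Framework: Width and Serial Depth

**Setting.** An instance $x$ is a directed graph on $V\cup\{s,t\}$ with $|V|=n$. Its axioms are the facts $\mathrm{edge}(u,v)$ for its edges. We study derivations of the answer YES. Throughout, $n$ is sufficiently large and $\log$ has base two.

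### 3.1 Formalization: Leveled Rule Systems

**Definition 3.1 (Leveled rule system).** *A system $\mathcal R$ of width $W$ and arity $k$ consists of disjoint sets $F_1,F_2,\dots$ of at most $W$ facts each, a set of output facts, and a set of rules. A rule with conclusion in $F_\tau$ has at most $k$ premises, each an edge axiom or a fact of $F_{\tau-1}$. If $\tau\ge2$, at least one premise lies in $F_{\tau-1}$. The system is* sound *if no output is derivable on any graph in which $t$ is unreachable from $s$.*

These systems are *positive*: no premise is negated. Every trace of a fact in $F_\tau$ has depth $\tau$. Hence the instance serial depth $d_{\mathcal R}(x)$ is the first level with a derivable output, or $\infty$ if there is none.

Any positive system with $S$ derived facts can be leveled without changing its depth. One time-stamps the facts, adds copying rules, and adds a clock fact as an extra premise. The result has width $S+1$. A leveled system may also forget facts and reuse the space.

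**Definition 3.2 (Optimal depth).** *$D_k(n,W,d)$ is the minimum, over sound systems of width $W$ and arity $k$, of $\max\{d_{\mathcal R}(x):\mathrm{dist}_x(s,t)\le d\}$.*

### 3.2 Sufficiency: Shortcuts with Subquadratic State

**Theorem 3.3 (Sufficiency).** *For $2n\le W\le n^2$ there is a sound system $\mathcal R$ of width $W$ and arity two, with polynomially many rules, such that every YES instance satisfies*
$$d_{\mathcal R}(x)\le\min\Big\{\mathrm{dist}_x(s,t),\ 2^{O(\sqrt{\log n})}\,\frac{n^3}{W^{3/2}}\Big\}.$$

*Proof sketch (full proof in Appendix A).* Sampled vertices run short searches and store a random subset of the pairs they connect. A later search, started earlier on the path, can use a stored pair and continue from its far end. We arrange such searches in $b$ disjoint relays. The relays cover $b$ times the distance in $O(b)$ times the rounds, and they all fail only if $b^2$ searches fail. Recursing shortcuts a path of about $q^2$ vertices in about $q^3$ rounds, with a failure probability small enough for a union bound over all such paths.

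### 3.3 Necessity: BFS Is Optimal below the Threshold

**Theorem 3.4 (Necessity).** *For every $k\ge2$ there is $c_k>0$ with the following property. Let $\log^7n\le d\le n$, and let $\mathcal R$ be a sound system of arity $k$ and width*
$$W\le\frac{n^2}{d^{2/3}\log^{18k+5}n}.$$
*Then some instance $x$, consisting of one $s$-$t$ path with at most $d$ edges, has $d_{\mathcal R}(x)\ge c_kd$.*

*Proof sketch (full proof in Appendix B).* Color the vertices at random, with $s$ and $t$ colored differently, and join all equally colored vertices. This is a NO instance. We approximate each fact by a short list of sufficient conditions on the coloring, so that each level refers to only $W\,\mathrm{polylog}\,n$ vertex pairs.

We then build a path from both ends while the system runs. Time is divided into epochs of about $d^{2/3}$ levels. Within an epoch, knowledge about the interior of the path remains in short clusters, and at the end of the epoch none of it is retained. Every surviving fact is therefore also derivable on the NO instance.

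### 3.4 The Width–Depth Law

**Corollary 3.5.** *For fixed $k\ge2$, $2n\le W\le n^2$ and $1\le d\le n$,*
$$\frac{\min\{d,\ n^3/W^{3/2}\}}{\log^{O(k)}n}\ \le\ D_k(n,W,d)\ \le\ \min\Big\{d,\ 2^{O(\sqrt{\log n})}\frac{n^3}{W^{3/2}}\Big\}.$$

*Proof.* The upper bound is Theorem 3.3. For the lower bound, apply Theorem 3.4 at distance $d'=\lfloor\min\{d,(n^2/(W\log^{18k+5}n))^{3/2}\}\rfloor$. If $d'<\log^7n$, the bound is trivial. ∎

The same law holds for undirected connectivity, since the lower-bound proof never uses edge directions.

**Remark 3.6 (The hard path depends on the system).** Following Ullman & Yannakakis (1991), sample $\Theta(W/n)$ vertices, search from them and from $s$ for $O(n^2\log n/W)$ rounds, and finish by repeated squaring on the sample. This has width $O(W)$ and solves any fixed YES instance with high probability. So no single instance is hard for all systems. Corollary 3.5 shows that removing the randomness raises the exponent of $n^2/W$ from $1$ to $3/2$, even non-uniformly.

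**Remark 3.7 (Scope).** Theorem 3.4 concerns positive systems that are sound on all graphs, as the YES rules of BFS and transitive closure are. It is not a lower bound for arbitrary Transformers. The soundness requirement is essential. If out-degrees are promised to be at most one, a system can store each vertex's $2^\tau$-th successor as four digits. Pointer doubling then has arity five, width $O(n^{5/4})$ and depth $O(\log n)$.

## 4 Conclusion

Among positive rule systems, distance is the worst-case serial depth of connectivity well beyond near-linear state. It remains so up to width about $n^2/d^{2/3}$, after which depth falls as $W^{-3/2}$. This justifies treating BFS as canonical and locates the point where that choice stops being optimal. We leave open whether the $2^{O(\sqrt{\log n})}$ factor can be made polylogarithmic, and whether the law survives when a rule may test a bounded number of absent edges.

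## References

Foto N. Afrati and Jeffrey D. Ullman. Transitive closure and recursive Datalog implemented on clusters. In *EDBT*, 2012.

Anonymous. CoT-Depth: Instance-level serial depth governs chain-of-thought budget. Under review at *ICLR*, 2027.

Aaron Bernstein, Henry Fleischmann, Bernhard Haeupler, Gary Hoppenworth, and Thatchaphol Saranurak. Polynomial lower bounds for Steiner shortcuts via test functions. arXiv:2611.07043, 2026.

David Eppstein. Lower bounds for non-adaptive shortest path relaxation. In *WADS*, 2023.

Paul Erdős and Richard Rado. Intersection theorems for systems of sets. *Journal of the London Mathematical Society*, 35, 1960.

Péter Gács. Reliable computation with cellular automata. *Journal of Computer and System Sciences*, 32, 1986.

Mikael Goldmann and Johan Håstad. Monotone circuits for connectivity have depth $(\log n)^{2-o(1)}$. *SIAM Journal on Computing*, 27, 1998.

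Gary Hoppenworth, George Z. Li, Sepideh Mahabadi, and Jakub Tarnawski. Semi-streaming reachability and shortest paths in $n^{1/3+o(1)}$ passes. arXiv:2611.05061, 2026.

Mauricio Karchmer and Avi Wigderson. Monotone circuits for connectivity require super-logarithmic depth. *SIAM Journal on Discrete Mathematics*, 3, 1990.

Alexander A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. *Doklady Akademii Nauk SSSR*, 281, 1985.

Jeffrey D. Ullman and Mihalis Yannakakis. High-probability parallel transitive-closure algorithms. *SIAM Journal on Computing*, 20, 1991.

Hanlin Zhu, Shibo Hao, Zhiting Hu, Jiantao Jiao, Stuart Russell, and Yuandong Tian. Reasoning by superposition: A theoretical perspective on chain of continuous thought. In *NeurIPS*, 2025.

## A Proof of Theorem 3.3 (Sufficiency)

### A.1 The Random System

Let $b=2^{\lceil\sqrt{\log n}\rceil}$, and let $q=b^h\le n^{1/3}$ for an integer $h\ge0$. Put
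$$A=2b\cdot7^h,\qquad \gamma=4A\ln n,\qquad a_i=2q(7b)^i,\qquad \ell_i=Aqb^i,\qquad N_i=Aq^2b^{2i}.$$
Then $a_i\le\ell_i$ for $i\le h$, and $a_{i+1}\le\ell_i$ for $i<h$.

We omit time stamps. Keeping a fact means copying it to the next level. A clock fact serves as premise for rules that have no other derived premise.

**Windows.** A *pass* is a window of levels of rank $h$. A window of rank $i+1$ consists of $5b$ consecutive windows of rank $i$. Make the following choices independently, and reuse them in every pass.

- Each rank-0 window gets a set of *hubs*, containing each vertex of $V$ with probability $\min\{1,2\gamma/q\}$.
- Each window $I$, of any rank, gets a *storage set* $S_I\subseteq V^2$, containing each pair with probability $\min\{1,8\ln n/q^2\}$.

A vertex $v$ *owns* the choices that decide whether $v$ is a hub and whether a pair $(v,z)$ is in a storage set.

**Links.** For $(v,z)\in S_I$ there is a fact $\mathrm{Link}_I(v,z)$. It exists from the start of $I$ and is kept until the parent window of $I$ ends. The rank-$h$ facts are shared by all passes and kept permanently. A *link* is an edge axiom or a Link fact.

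**Searches.** A rank-0 window splits its hubs into $q$ nearly equal batches and processes them in turn. For each hub $u$ in a batch, it derives $\mathrm{Fwd}(u,u)$ and $\mathrm{Bwd}(u,u)$. For $3\ell_0$ levels it keeps the search facts and applies
$$\mathrm{Fwd}(u,v),\ \mathrm{link}(v,z)\vdash\mathrm{Fwd}(u,z),\qquad \mathrm{link}(v,z),\ \mathrm{Bwd}(u,z)\vdash\mathrm{Bwd}(u,v).$$
A pair $(v,z)$ is *announced* if $\mathrm{Bwd}(u,v)$ and $\mathrm{Fwd}(u,z)$ now hold for some hub $u$ of the batch. One more level derives $\mathrm{Link}_I(v,z)$ from these two premises, for every window $I$ in progress with $(v,z)\in S_I$. The search facts are then dropped.

Every link certifies reachability, whatever the random choices.

### A.2 Relays

A *rank-$i$ task* is a sequence $Q$ of at most $3\ell_i$ distinct vertices of $V$ whose first $a_i$ vertices (the *head*) and last $\ell_i$ vertices (the *tail*) are disjoint.

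**Lemma A.1.** *For each rank-$i$ task $Q$ and rank-$i$ window $I$ there is a random set $Y(Q,I)\subseteq\mathrm{head}\times\mathrm{tail}$ such that:*

1. *It depends only on $Q$ and on choices owned by the head of $Q$, in the hub sets within $I$ and the storage sets of proper subwindows of $I$.*
2. *On any input, if consecutive vertices of $Q$ are joined by links that hold throughout $I$, then every pair of $Y(Q,I)$ is announced during $I$.*
3. $\Pr[\,|Y(Q,I)|<N_i\,]\le2^{-8}e^{-\gamma b^{2i}}$.

Say that the attempt $(Q,I)$ *succeeds* if $|Y(Q,I)|\ge N_i$ and $Y(Q,I)$ meets $S_I$. By item 1, $S_I$ is independent of $Y(Q,I)$. It misses a given set of $N_i$ pairs with probability at most $e^{-2\gamma b^{2i}}$. So the lemma at rank $i$ implies that an attempt fails with probability at most
$$p_i=2^{-7}e^{-\gamma b^{2i}}.\tag{1}$$

*Proof.* For $i=0$, the head has $2q$ vertices. If its second half contains a hub, let $Y$ be the product of its first half with the tail, which has $q\ell_0=N_0$ pairs. Otherwise let $Y$ be empty. The hub's searches give item 2. The second case has probability at most $e^{-2\gamma}\le2^{-8}e^{-\gamma}$.

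Now let $Q$ and $I$ have rank $i+1$, and let $I_1,\dots,I_{5b}$ be the subwindows. Split the head into blocks $B_1,\dots,B_{7b}$ of size $a_i$, numbered *from the end of the head toward its start*. Split the rest of $Q$ into an initial piece of fewer than $\ell_i$ vertices, followed by segments $T_1,\dots,T_\rho$ of size $\ell_i$. Here $b\le\rho\le3b$, and the last $b$ segments form the tail.

We define the task of *aiming a block $B$ at $T_j$*. For $j=1$, follow $Q$ from the start of $B$ to the end of $T_1$. For $j>1$, we require a pair $(v,z)$ with $v$ in a block after $B$ and $z\in T_{j-1}$. Follow $Q$ from the start of $B$ to $v$, jump to $z$, and continue to the end of $T_j$. In both cases there are at most $a_{i+1}+2\ell_i\le3\ell_i$ vertices. So this is a rank-$i$ task with head $B$ and tail $T_j$.

*Relay phase.* There are $b$ relays, each starting with target $T_1$. In subwindow $I_g$, for $g\le4b$, relay $y\in[b]$ aims $B_{y+g-1}$ at its current target, using its most recently recorded pair. If the attempt succeeds, the relay records the first pair of $Y\cap S_{I_g}$ and advances its target. It finishes after $\rho$ successes.

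The blocks used by a relay move toward the start of $Q$, so its tasks are well defined. Under the hypothesis of item 2, induction shows that every recorded pair is a link until $I$ ends.

*Collection phase.* If no relay finishes, let $Y(Q,I)$ be empty. Otherwise take the lowest-numbered finished relay. In $I_{4b+j}$, for $j\in[b]$, use its recorded pairs to aim each of $B_{5b+1},\dots,B_{7b}$ at the $j$-th segment of the tail. Let $Y(Q,I)$ be the union of the $2b^2$ resulting sets, which are pairwise disjoint. Items 1 and 2 follow from the induction hypothesis.

Suppose fewer than $b^2$ attempts fail in the two phases together. Then some relay has fewer than $b$ failures and finishes. At least $b^2$ collection attempts succeed, so $|Y(Q,I)|\ge b^2N_i=N_{i+1}$.

There are at most $6b^2$ attempts. They use distinct (block, subwindow) combinations, and hence disjoint sets of random choices. Each task is determined by earlier attempts. So each attempt fails with conditional probability at most $p_i$, and
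$$\Pr[\text{at least }b^2\text{ failures}]\le2^{6b^2}p_i^{\,b^2}=2^{-b^2}e^{-\gamma b^{2i+2}}\le2^{-8}e^{-\gamma b^{2i+2}}.\qquad∎$$

### A.3 Main Proof

There are at most $n^{3Aq^2}$ rank-$h$ tasks with exactly $3\ell_h=3Aq^2$ vertices. By (1), each fails with probability at most $n^{-4Aq^2}$. By Chernoff bounds, with probability $1-o(1)$ every hub set and storage set has at most twice its expected size. Fix choices for which these size bounds hold and all these tasks succeed.

Before a pass, take a shortest $s$-$t$ path using edges and permanent links. Suppose it has $L\ge3\ell_h$ interior vertices. It contains at least $L/(6\ell_h)$ disjoint subpaths of $3\ell_h$ interior vertices. During the pass each acquires a permanent link from its head to its tail, skipping at least $\ell_h$ vertices. Thus $L$ drops to at most $5L/6$.

After $O(\log n)$ passes we have $L<3\ell_h$. A final search from $s$ along links then reaches $t$ in $O(\ell_h)$ levels. We also run ordinary BFS alongside, which gives $d_{\mathcal R}(x)\le\mathrm{dist}_x(s,t)$.

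A pass has $(5b)^hq(3\ell_0+2)=O(5^hAq^3)$ levels. A batch uses $O(\gamma n^2/q^2)$ search facts. At most $5bh+1$ storage sets are present at once, each of size $O(n^2\log n/q^2)$. Since $h\le\sqrt{\log n}$, there is $\beta=2^{O(\sqrt{\log n})}$, independent of $h$, such that the width is at most $\beta n^2/q^2$ and the number of levels is at most $\beta q^3$. The arity is two, so the number of rules is polynomial.

Given $W$, take the least power $q$ of $b$ with $q\ge n\sqrt{\beta/W}$. Then $q\le bn\sqrt{\beta/W}$. If $q\le n^{1/3}$, the construction proves the theorem. Otherwise BFS alone does, since its depth is at most $n+1\le q^3$. ∎

## B Proof of Theorem 3.4 (Necessity)

We use two standard facts.

- **Sunflowers** (Erdős & Rado, 1960). Among more than $j!(p-1)^j$ distinct sets of size $j$, some $p$ have all pairwise intersections equal.
- **Chernoff bound.** A sum $X$ of independent variables in $[0,B]$ satisfies $\Pr[X\ge a]\le2^{-a/B}$ whenever $a\ge6\,\mathbb EX$.

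Implicit constants depend on $k$. Notation is independent of Appendix A. Set
$$w=18,\quad \kappa=kw+1,\quad \delta=\frac1{40\kappa},\quad m=\Big\lceil\frac{10\log n}{\delta}\Big\rceil,\quad \varepsilon=\frac1{\log^2n},$$
$$r=\lfloor(d/100)^{1/3}\rfloor,\quad \lambda=r^2,\quad M=\Big\lfloor\frac{r^3}{m}\Big\rfloor,\quad \Lambda=\Big\lceil\frac{2\lambda}{\delta m}\Big\rceil,\quad E=\Big\lfloor\frac M{4\Lambda}\Big\rfloor.$$
Then $\log^2n\le r\le\Lambda$, $E\le r$, $\Lambda m=O(n^{2/3})$ and $E\lambda=\Omega(d)$.

Add to each level an output fact Out, derived from any output of the preceding level. This preserves soundness and increases the width by one. It suffices to find a path on which Out is not derivable at level $E\lambda$. Divide the first $E\lambda$ levels into $E$ *epochs* of $\lambda$ levels.

### B.1 Approximating the Facts

Let $\chi(s)=1$ and $\chi(t)=0$, and color $V$ with independent uniform bits. Let $G_\chi$ contain all edges between equally colored vertices. It is a NO instance.

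Independently, draw a sequence of $Mm$ independent uniform *entries* from $V$, divided into $M$ consecutive *cells* of $m$ entries. All cells start *hidden*. To *expose* an entry is to reveal its vertex and that vertex's color.

After epoch $e$, *stage $e$* exposes the first $\Lambda$ and the last $\Lambda$ hidden cells, one entry at a time. Stage $E$ also exposes everything that remains. The hard path will be a subsequence of the entries.

**Terms.** Fix an epoch and number its levels $1,\dots,\lambda$, with the preceding level numbered $0$. A *term* is an equivalence relation on $V\cup\{s,t\}$ in which all previously exposed vertices are singletons. Its *support* consists of the vertices of $V$ in nonsingleton classes. It is *wide* if its support has more than $w$ vertices. The coloring *satisfies* it if every class is monochromatic.

We assign lists of terms to axioms and facts. Let $\bar v$ be the terminal with the color of $v$ if $v$ is exposed, and let $\bar v=v$ otherwise. The axiom $\mathrm{edge}(u,v)$ gets the single term generated by $\bar u\sim\bar v$.

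Some facts at level $0$ have been *granted* by the preceding stage, as described below. These get the term with only singleton classes, and the others get empty lists. The first epoch has no level-0 facts.

For a fact $f$ at level $\tau\ge1$, let $p=\lceil2^{kw}(kw+4)\ln n\rceil$ and proceed as follows.

1. **Join.** For each rule concluding $f$ and each choice of one term per premise, list the equivalence relation they generate. Its support has size at most $kw$.
2. **Pluck.** Suppose $p$ listed terms have supports whose pairwise intersections all equal $Y$, and have the same restriction to $Y\cup\{s,t\}$. Replace them by that restriction, extended by singletons. Repeat while possible.
3. **Truncate.** Discard the wide terms.

After the ensuing stage, grant a level-$\lambda$ fact if its list contains a term whose support is now exposed and which $\chi$ satisfies.

Ties are broken by a fixed order. All lists of an epoch are therefore determined by what was exposed before it.

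**Lemma B.1.** *With probability $1-o(1)$, every granted fact is derivable on $G_\chi$.*

*Proof.* Say that a plucking *errs* if $\chi$ satisfies the new term but none of the $p$ old ones. Condition on the exposures before the epoch, and on colors of $Y$ that satisfy the new term. The old supports are disjoint outside $Y$, and each old term can be satisfied by coloring its remaining vertices suitably. So each is satisfied independently with probability at least $2^{-kw}$.

The error probability is thus at most $n^{-kw-4}$. There are $O(n^3)$ facts, each with $O(n^{kw})$ pluckings, so with probability $1-o(1)$ no plucking errs. In that case, induction on levels shows that a fact is derivable on $G_\chi$ whenever $\chi$ satisfies a term in its list. ∎

After plucking, each list has $O(\log^{kw}n)$ terms. Indeed, each support carries $O(1)$ terms and each set $Y$ admits $O(1)$ restrictions, so the sunflower lemma would allow another plucking in a longer list.

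Let $\Gamma_\tau$ be the undirected graph on $V$ joining distinct vertices that are related by some level-$\tau$ term after plucking and *before* truncation. By the width hypothesis, both the number of these terms and the number of edges of $\Gamma_\tau$ are at most
$$\varepsilon^2n^2/r^2.\tag{2}$$

### B.2 The Hard Path

Call $v$ *light* in an epoch if $\sum_{\tau\le\lambda}\deg_{\Gamma_\tau}(v)/n\le\varepsilon r$. By (2), the average of this sum over $V$ is at most $2\varepsilon^2$. Let $B_e$ be the union of the final graphs $\Gamma_\lambda$ of epochs $1,\dots,e$.

An entry $v$ exposed in stage $e$ is *kept* if all of the following hold.

- **K1.** The vertex $v$ was not exposed before. Its color is $1$ if the entry is in the first half of the sequence, and $0$ otherwise.
- **K2.** It is light in epochs $1,\dots,e$.
- **K3.** Its degree in $B_e$ is at most $\varepsilon n/r$.
- **K4.** For every previously kept entry $u$ within $r$ cells, $\{u,v\}\notin B_{e'}$, where $e'$ is the stage that exposed $u$.

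Let $x$ be the path from $s$ through the kept entries, in sequence order, to $t$. It has at most $Mm+1\le d$ edges.

**Lemma B.2.** *With probability $1-o(1)$, every cell has at least $m/4$ kept entries.*

*Proof.* Condition on all earlier exposures. At most $n/100$ vertices have appeared. By (2), Markov's inequality and $E\le r$, conditions K2 and K3 each exclude at most $2\varepsilon n$ vertices. By K3 for the earlier entries, K4 excludes at most $(2r+1)m\varepsilon n/r=o(n)$ vertices.

A new vertex has a uniform color, so the entry is kept with conditional probability at least $0.45$. By comparison with a binomial variable, a cell fails with probability at most $e^{-0.08m}\le n^{-2}$. ∎

### B.3 Properties of the Hidden Cells

Fix an epoch. A *run* is a set of consecutive cells that are hidden during it. For a run $C$ and an interval $I\subseteq[\lambda]$, define the *load*
$$\phi(C,I)=\sum_{\text{light entries }v\text{ of }C}\ \sum_{\tau\in I}\frac{\deg_{\Gamma_\tau}(v)}n.$$

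A hidden cell is a *seed* if one of its entries is adjacent in some $\Gamma_\tau$ to an entry of the same or a neighboring hidden cell. The first and last hidden cells are also declared seeds.

A term is *local* if its support vertices occur at hidden positions such that related vertices are at most $\Lambda$ cells apart, and vertices related to a terminal lie in the first or last $\Lambda$ hidden cells.

**Lemma B.3.** *With probability $1-o(1)$, the following hold in every epoch.*

- ***P1.*** *If $\phi(C,I)\le\delta/6$, then any hidden cell outside $C$ has at most $\delta m$ entries adjacent in $\bigcup_{\tau\in I}\Gamma_\tau$ to a light entry of $C$.*
- ***P2.*** *Every run $J$ of $L\ge r$ cells has $\phi(J,[\lambda])\le\delta^2L/12$.*
- ***P3.*** *Every run of $L\ge r$ cells has at most $L/10$ seeds.*
- ***P4.*** *No term discarded by truncation is local.*

*Proof.* Condition on the exposures before the epoch. The terms and graphs are then fixed, and the hidden entries are independent and uniform.

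For P1, condition also on the entries of $C$. The relevant neighborhood has at most $\delta n/6$ vertices. The failure probability is at most $2^{-\delta m}\le n^{-10}$, and there are at most $n^5$ choices of epoch, run, cell and interval.

For P2, the load is a sum of independent variables in $[0,\varepsilon r]$ with total mean at most $2\varepsilon^2mL=o(L)$. The failure probability is at most $2^{-\delta^2/(12\varepsilon)}=n^{-\omega(1)}$.

For P3, the union of the $\Gamma_\tau$ has at most $\varepsilon^2n^2$ edges. So a cell other than the two end cells is a seed with probability at most $6m^2\varepsilon^2=o(1)$. These events are independent within each residue class of cells modulo three. The Chernoff bound gives failure probability $2^{-\Omega(L)}=n^{-\omega(1)}$. Union bounds over runs and epochs complete P2 and P3.

For P4, fix a wide term. Choose a leader in each nonsingleton class that contains no terminal. In a local placement, a leader has at most $n$ possible positions, and each other support vertex then has at most $3\Lambda m$. At least half the support vertices are not leaders. A given placement of $j$ vertices occurs with probability $n^{-j}$, so the term is local with probability at most $(3\Lambda m/n)^9=O(n^{-3})$. By (2), at most $n^{7/3}$ terms are discarded in all epochs together. ∎

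Fix an outcome satisfying Lemmas B.1–B.3. The rest of the proof is deterministic.

### B.4 Confinement

Fix an epoch. Let $P$ be the undirected path through $s$, the kept entries of its hidden cells, and $t$. Regard $s$ as part of the first hidden cell and $t$ as part of the last. All nonterminal vertices of $P$ are light in this epoch, by K2.

Define sets of *held pairs*, starting from $H_0=\emptyset$. A pair of distinct vertices of $P$ belongs to $H_\tau$ if both of the following hold:

- it lies in $\Gamma_\tau$ or contains a terminal;
- its vertices are joined by a walk of at most $\kappa$ steps, each an edge of $P$ or a pair in $H_{\tau-1}$.

Seeds are *open* from time $0$. Any other hidden cell opens at the first time it contains an endpoint of a held pair, and it stays open. A *cluster* at time $\tau$ is a maximal run of cells open at that time.

**Lemma B.4.** *Let $\{u,v\}\in H_\tau$.*

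1. *The vertices $u$ and $v$ lie in one cluster at time $\tau$.*
2. *If the cell of $v$ is not a seed, then some endpoint of a pair in $H_{\tau-1}$ is within distance $\kappa$ of $v$ along $P$.*

*Proof.* Consider the walk witnessing $\{u,v\}\in H_\tau$.

For item 1, the cells of $u$ and $v$ are open. A cell strictly between them contains more than $\kappa$ edges of $P$, so the walk crosses one of those edges by a pair in $H_{\tau-1}$. By induction that cell is open.

For item 2, suppose the walk uses only edges of $P$. Then $v$ is within distance $\kappa$ of a terminal or of a $\Gamma_\tau$-neighbor, so its cell is a seed. Hence the walk uses a held pair, and we follow it from $v$ to the first such step. ∎

**Lemma B.5 (Confinement).** *A cluster at time $\lambda$ has fewer than $r$ cells if it contains no terminal, and at most $\Lambda$ cells otherwise.*

*Proof.* Let $J$ be such a cluster, with $L\ge r$ cells. By P3, at least $L-3L/10-2\ge L/2$ cells $Z$ have the property that $Z$ and both its neighbors are non-seeds in $J$.

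*Producing hits.* Let such a cell $Z$ open at time $\theta$, and let $v_\theta\in Z$ be an endpoint of a pair in $H_\theta$. Apply Lemma B.4(2) repeatedly to obtain $v_{\theta-1},v_{\theta-2},\dots$, where $v_\tau$ is an endpoint of a pair in $H_\tau$ and consecutive vertices are within distance $\kappa$. Since $H_0$ is empty, the sequence reaches a seed.

The sequence never returns to $Z$, which was closed before time $\theta$, and it cannot jump over a cell. It therefore crosses an entire neighbor $Z'$ of $Z$. In doing so it visits at least $\lfloor m/(4\kappa)\rfloor\ge m/(5\kappa)$ distinct vertices of $Z'$. For each of them choose one visit, at time $\tau$ say, and call $(Z,v_\tau,\tau)$ a *hit*. The total number of hits is at least
$$\frac L2\cdot\frac m{5\kappa}=4\delta mL.\tag{3}$$

*Charging hits.* At the time of a hit, $Z'$ is open and $Z$ is closed. So $Z'$ is an end cell of its current cluster $C\subseteq J$. Charge the hit to $C$ and to the side of $C$ facing $Z$. The cluster and side determine $Z$, so hits with the same charge have distinct vertices and distinct times.

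At most $L$ distinct clusters ever occur inside $J$, because each contains a cell that opened when that cluster first appeared. Each cluster $C$ exists during an interval of times, whose intersection with $[\lambda]$ we call $I_C$. The sets $C\times I_C$ are disjoint, so
$$\sum_C\phi(C,I_C)\le\phi(J,[\lambda]).$$

Suppose $C$ contains no terminal. By Lemma B.4(1), the vertex of a hit at time $\tau$ has a $\Gamma_\tau$-neighbor among the kept entries of $C$. That neighbor is light, and it lies outside $Z'$ because $Z'$ is not a seed. If $\phi(C,I_C)\le\delta/6$, then P1, applied to $C$ with $Z'$ removed, bounds the hits on that side by $\delta m$. In any case there are at most $m$. So each side receives at most $\delta m+(6m/\delta)\phi(C,I_C)$ hits.

By P2, the clusters without a terminal receive in total at most
$$2\delta mL+\frac{12m}{\delta}\,\phi(J,[\lambda])\le3\delta mL$$
hits. By (3), at least $\delta mL$ hits are charged to clusters containing a terminal. In particular, $J$ contains one.

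At each time there are at most two clusters containing a terminal. Each has at most one adjacent hidden cell, and so receives at most one hit at that time. Hence $\delta mL\le2\lambda$, which gives $L\le\Lambda$. ∎

### B.5 Main Proof

We show by induction on epochs that every fact at the end of an epoch that is derivable on $x$ is granted. Assume this for level $0$ of the current epoch.

**Claim.** *If a fact at level $\tau$ is derivable on $x$, then its list contains a term in which every pair of distinct related vertices belongs to $H_\tau$.*

For $\tau=0$, the term with only singleton classes works. For $\tau\ge1$, take a rule that derives the fact on $x$, and choose terms for its derived premises by induction.

The cells exposed so far lie in the first and last quarters of the sequence. By K1, the map $v\mapsto\bar v$ therefore contracts the exposed prefix of $x$ to $s$ and the exposed suffix to $t$, and fixes the other path vertices. So the term of an edge premise relates either no distinct vertices or the two ends of an edge of $P$.

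The join of the chosen terms involves at most $kw+2$ vertices. Any two vertices it relates are thus joined by at most $\kappa$ steps, each an edge of $P$ or a pair in $H_{\tau-1}$. Plucking replaces this join by a term $\sigma$ that relates a subset of those pairs.

Every pair related by $\sigma$ lies in $\Gamma_\tau$ or contains a terminal, so it belongs to $H_\tau$. By Lemmas B.4(1) and B.5, $\sigma$ is local. By P4 it survives truncation. This proves the claim.

Now take a derivable fact at level $\lambda$, with its term $\sigma$ from the claim. Suppose $\sigma$ relates two distinct vertices in a cluster without a terminal. They are adjacent in $\Gamma_\lambda$ and, by Lemma B.5, lie within $r$ cells of each other. Both were kept in stages following this epoch. The one exposed later then violates K4, a contradiction.

Every pair related by $\sigma$ therefore lies in the cluster of $s$ or in the cluster of $t$. By Lemma B.5, the next stage exposes these clusters. By K1, the kept entries of each have the color of its terminal. So the support of $\sigma$ is exposed and $\chi$ satisfies $\sigma$. The fact is granted, which completes the induction.

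If $d_{\mathcal R}(x)<E\lambda$, then Out is derivable on $x$ at level $E\lambda$ and is granted. By Lemma B.1 it is derivable on the NO instance $G_\chi$, contradicting soundness. Hence $d_{\mathcal R}(x)\ge E\lambda=\Omega(d)$. ∎
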